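# When Power Grabs End in Every Equilibrium

Claude

*Autonomous unpublished manuscript*

or How Long the Revolution Can Be Delayed in a Pooled Proof of Stake System

**Abstract**

In a pooled Proof-of-Stake (PoS) system, a cartel of pool leaders can censor the registration of competing pools. Kiayias, Koutsoupias and Stouka proposed a countermeasure based on random audits and compound transactions. They exhibited Nash equilibria in which the pool members overturn the censorship, an event they call the "revolution". Perpetual censorship, however, remains a Nash equilibrium too.

We study when the revolution occurs in *every* sequential equilibrium of a finite-horizon version of their game with any number of pools and monotone utilities. Suppose that in each round a rebelling member goes offline, unobserved, with an arbitrarily small probability $\varepsilon>0$, and that offline members return at a sufficiently small rate. Suppose also that there is a *cascade*: a sequence of members, each of whom prefers the revolution once its predecessors have withdrawn, and whose joint withdrawal makes some leader prefer it too. We prove that the expected delay is then bounded independently of the horizon in every sequential equilibrium, pure or mixed. If each pool has at least two members and no leader would rather censor all of its members than yield, then both the cascade and $\varepsilon>0$ are necessary. Under the same condition, for irreversible rebellion and with public randomness, we determine the worst expected equilibrium delay exactly. It can be exponential in the number of members needed.

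## 1 Introduction

Stakeholders in a pooled PoS system delegate block production to pool leaders. Competition among the leaders depends on new pools being able to register, but a registration is a transaction, and the incumbent leaders decide which transactions are recorded. They can therefore keep their position by censoring.

Kiayias, Koutsoupias and Stouka [10] formalized this problem and designed a mechanism against it. In each round the ledger dissolves ("audits") a random pool, whose members must delegate again. A member may *rebel*, by signing its delegation together with the censored registration, or *capitulate*, by signing a plain delegation. A leader who censors the rebels loses their stake, and the censored rebels lose their income.

The single-round game has both a censorship equilibrium and revolution equilibria [10, Theorem 2]. The main multi-round results of [10], Theorems 4 and 6, construct pure Nash equilibria, for one pool and for two, in which a member rebels as a signal and others follow. Their Theorem 5 excludes censorship only under hypotheses on the strategies being played. A system designer does not choose the equilibrium, so the question remains: *under which conditions on the game itself does censorship end in every equilibrium, and how long can it last?*

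Nash equilibrium is too weak a notion for this purpose, since "always censor, always capitulate" is always one. We use *sequential equilibrium* [12], which requires optimal play after every history. In the absence of private information it coincides with subgame perfect equilibrium, a notion also considered in [10].

*Our Results:* We consider $k$ pools and $m$ rounds. Utilities are monotone in the set of rebels, members' utilities are nonnegative, and leaders weakly prefer an undisturbed status quo to the revolution. We add one feature to the model, which we call *inertia*. In each round a rebel goes offline with probability $\varepsilon$, leaving its transaction in circulation, and an offline member returns with probability $\gamma$. The others see neither event. For $k=1$, the case $\varepsilon=1,\gamma=0$ is the game of [10] with irreversible rebellion, and the case $\varepsilon=0$ is their game without that restriction.

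(I) Suppose that there is a cascade of $q$ members (Definition 1), that $\varepsilon>0$, and that $\gamma$ is below an explicit positive threshold independent of $m$. Then in every sequential equilibrium the revolution is delayed by
$$O\Big(\Gamma\cdot\big(k+\tfrac1\varepsilon\log\tfrac{2\kappa qk\Gamma}{\varepsilon}\big)\Big)$$
rounds in expectation, with an exponential tail (Theorem 1). Here $\Gamma$ and $\kappa$ depend only on the utilities along the cascade. If its members earn $u$ before the revolution and $u'>u$ after it, then $\Gamma=\rho+\dots+\rho^q$ with $\rho=u'/(u'-u)$. Any strict improvement $u'>u$ is enough, whereas the two-round signal of [10] needs $u'\ge 2u$.

(II) Assume that every pool has at least two members and that no leader would rather censor all of its members than yield. If there is no cascade, or if $\varepsilon=0$, then some sequential equilibrium censors in all $m$ rounds (Theorem 2). So for $\varepsilon>0$ and small $\gamma$, cascades characterize the games in which the delay is bounded.

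(III) For irreversible rebellion, under the assumption of (II) and allowing public randomness, the expected equilibrium delays form exactly an interval $[0,V^*]$, where $V^*$ is the value of a one-player problem (Theorem 3). Suppose that members are identical, $u<u'\le 2u$, and $q$ rebels from one pool are needed. Then $V^*$ tends to $k(\rho+\dots+\rho^{q-1})+\rho^q$ as $m\to\infty$ (Theorem 4). With identical members and irreversible rebellion, a window of $q$ cost-free declaration steps before each round removes the delay, and no shorter window does (Theorem 5).

We do not claim that the dependence of Theorem 1 on $\varepsilon$, or its threshold for $\gamma$, is optimal. Our exponential lower bounds are for irreversible rebellion only.

We remark that several ideas used here come from the literature on coordination. The backward induction over players who have made an irreversible move is due to Farrell and Saloner [5] and to Gale [6], who used it to bound equilibrium delay in a dynamic investment game. Pan [15] determines how many commitment stages are needed when payoffs depend only on the final actions and strategies are pure and monotone. Our upper bound in Theorem 3 and the first half of Theorem 5 adapt this induction. Cascades go back to Granovetter [7] (see also Cashman [4]), and frictions in revising actions select equilibria in [3, 13].

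Imitating a player who cannot concede is the reputation argument of [11, 14, 1]. The device of becoming committed with small probability after making a demand is Kambe's [9]. In Theorem 1, however, no single player's reputation need suffice. Reputations have to be accumulated one after another, by members who would each prefer that others bear the cost, and any of them may still collapse.

Recent work on rational censorship studies bribery and concurrent proposers [2, 16] or coalitions of validators [8]. We know of no earlier guarantee that covers all equilibria of the mechanism of [10].

## 2 The Audit Game

There are $k\ge1$ pools. Pool $j$ has a leader $P_j$ and a finite set of members $N_j$. These sets are disjoint, and their union is $N$. All members start online.

*Strategies of the players:* Each round $t=1,\dots,m$ proceeds as follows.

1. The ledger audits a pool $j_t$, chosen uniformly and independently. It also publishes an independent random *signal* with finitely many values, which players may use to correlate. The signal may be trivial, and our upper bounds hold for every choice of it.
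2. The players move simultaneously. Each leader chooses censor or notcensor. A member is *eligible* if it belongs to $N_{j_t}$ or rebelled in round $t-1$. An eligible online member chooses rebel or capitulate, and an offline member rebels. Ineligible members stay delegated and count as capitulating. Let $R_t$ be the set of rebels. All actions are observed.
3. If $R_t\neq\emptyset$ and some leader chooses notcensor, the *revolution* takes place and there are no further moves. Otherwise the round is *censored*.
4. Each online member of $R_t$ goes offline with probability $\varepsilon$, and each member that was already offline returns with probability $\gamma$. These events are independent and known only to the member concerned.

Strategies may be adaptive and randomized. The *delay* $\tau$ is the number of censored rounds, so $\tau=m$ if the revolution never happens. All our results hold whether or not a choice of notcensor binds the leader in later rounds.

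For $k\geq2$ this differs from the two-round, two-pool game of [10] in two ways. A censored rebel stays undelegated until it capitulates, and any leader may include the registration in any round.

*Utilities:* From the round of the revolution onwards, player $x$ receives $u'_x$ per round. In a censored round with rebel set $R$, a rebel receives $0$ and any other player $x$ receives $u_x(R)$. Utilities add up over rounds. In the notation of [10], $u_x(R)=u^x_\alpha$, where $\alpha$ is the stake left in the pool. We assume the following throughout.

- **(A1)** Each $u_x(R)$ is non-increasing in $R$, and $u_i(R),u'_i\ge0$ for every member $i$.
- **(A2)** $u_P(\emptyset)\ge u'_P$ for every leader $P$.

When we construct equilibria we also assume:

- **(A3)** $|N_j|\ge2$ and $u_{P_j}(N_j)\le u'_{P_j}$ for every $j$.

It is convenient to measure utility against an immediate revolution. The *loss* of $x$ in a censored round is
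$$\ell_x(R)=\begin{cases}u'_x-u_x(R)&\text{if }x\notin R,\\ u'_x&\text{if }x\in R,\end{cases}$$
and the loss in any other round is $0$. Each player minimizes its expected total loss. By (A1), $\ell_x$ is non-decreasing in $R$, and $\ell_i\le u'_i$ for every member $i$.

**Definition 1.** *A player $x\notin R$ is* discontent *at $R$ if $\ell_x(R)>0$. A set $R$ is* decisive *if some leader is discontent at $R$. A* cascade *is a sequence of distinct members $x_1,\dots,x_q$ such that, writing $C_c=\{x_1,\dots,x_c\}$, each $x_c$ is discontent at $C_{c-1}$ and $C_q$ is decisive.*

By (A2) the empty set is not decisive, so $q\ge1$. For a member $i$ that is discontent at $R$, put
$$\rho_i(R)=u'_i/\ell_i(R)\ \ge 1 .$$
One round as a censored rebel costs $i$ as much as $\rho_i(R)$ rounds of waiting. This ratio is implicit in the signalling condition of [10, Section 7].

Given a cascade, let $x_{q+1}$ be a leader who is discontent at $C_q$. Write $\rho_c=\rho_{x_c}(C_{c-1})$ and define
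$$\Gamma=\sum_{c=1}^q\rho_1\cdots\rho_c,\qquad \kappa=1+\max_{1\le c\le q+1}\frac{\max\{0,-\ell_{x_c}(\emptyset)\}}{\ell_{x_c}(C_{c-1})}.$$

## 3 Revolution in Every Equilibrium

A *history* is a feasible public record of some number of rounds, all of them censored. A member *insists* if it rebels whenever it is eligible. A leader *yields* if it chooses notcensor in every round.

The following lemma removes private information from the analysis. Recall that the strategies and beliefs of a sequential equilibrium are limits of completely mixed strategies and their Bayesian beliefs.

**Lemma 1.** *Let $\varepsilon>0$. Every sequential equilibrium induces distributions $\sigma_x(z)$ over the actions of each player $x$, where $z$ consists of a history and the next audit and signal, such that the following hold. Public play is generated by drawing the actions independently from the $\sigma_x(z)$, and:*

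*(a) starting from any history, no member lowers its expected loss by replacing $\sigma_x$ with insisting, and no leader does so by yielding;*

*(b) if member $i$ rebelled in each of the last $L$ rounds of $z$, then $\sigma_i(z)$ capitulates with probability at most $(1-\varepsilon)^L+\gamma/\varepsilon$.*

*Proof.* Let $\theta_i$ be the private record of when $i$ was online, and consider first a completely mixed profile. The action of $i$ depends only on the public record and $\theta_i$. The evolution of $\theta_i$ depends only on $\theta_i$ and the action of $i$. Hence the probability of $(z,(\theta_i)_i)$ is a function of $z$ times a product of one factor per member, depending on $(z,\theta_i)$. Given $z$, the $\theta_i$ are therefore independent, with laws $\mu_{z,i}$, and the belief of any player about the others is the product of their laws.

Let $\sigma_x(z)$ be the law of the action of $x$, averaged over $\mu_{z,x}$ if $x$ is a member. These distributions generate public play from any history. Insisting and yielding depend only on the public record and are available whatever the player's private record is. If $x$ switches to one of them, the factors of the other players do not change, so public play is generated by the same distributions with $\sigma_x$ replaced.

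Now take completely mixed profiles converging to the equilibrium, and pass to a subsequence on which all $\mu_{z,i}$ converge. The identities above are polynomial in finitely many probabilities, so they hold in the limit. Averaging sequential rationality over $\mu_{z,x}$, the audit and the signal gives (a).

For (b), let $\pi_t$ be the probability that $i$ is online in round $t$ given the public record, under a completely mixed profile. An offline member rebels with certainty, so seeing $i$ rebel cannot raise the probability that it was online. After such a round, $\pi_{t+1}\le(1-\varepsilon)\pi_t+\gamma$. After $L$ such rounds in a row, the probability is at most $(1-\varepsilon)^L+\gamma/\varepsilon$. Only an online member can capitulate, and the bound passes to the limit. □

Our main theorem states that a cascade and a little inertia bound the delay in all equilibria. The idea is that a member who has rebelled for long enough is believed to be offline. Each member of the cascade can acquire this reputation at a bounded cost, and can thereby pass the problem to the next one.

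**Theorem 1.** *Assume that there is a cascade $x_1,\dots,x_q$ and let $0<\varepsilon\le1$. Put*
$$L=\Big\lceil\frac2\varepsilon\ln\frac{64\kappa q^2k\Gamma}{\varepsilon}\Big\rceil,\qquad \Delta=2(k+L)\Gamma,$$
*and assume $0\le\gamma\le\varepsilon/(16\kappa q^2\Delta)$. Then for every $m$ and every sequential equilibrium,*
$$\mathbb E[\tau]\le\Delta-1\qquad\text{and}\qquad \Pr\big[\tau\ge r\lceil2\Delta\rceil\big]\le2^{-r}\quad(r=1,2,\dots).$$
*The same bounds hold for the remaining delay after every history.*

*Proof.* We work with the distributions of Lemma 1. Let $f(h)$ be the expected remaining delay after history $h$.

*Constants.* Put $\eta=(1-\varepsilon)^L+\gamma/\varepsilon$ and $\delta=\kappa q\eta\Delta$. Since $k+L\le2kL$ and $Le^{-\varepsilon L/2}\le1/\varepsilon$,
$$(1-\varepsilon)^L\Delta\le 4k\Gamma\cdot Le^{-\varepsilon L/2}\cdot e^{-\varepsilon L/2}\le\frac1{16\kappa q^2}.$$
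With the assumption on $\gamma$, this gives $\delta\le\frac1{8q}\le\frac1{4(q+1)}$. So $\lambda=(1-\delta)^{-2}$ satisfies $\lambda^{q+1}\le(1-2(q+1)\delta)^{-1}\le2$.

Let $K=k+L-1$, and define
$$D_q=0,\qquad D_c=\rho_{c+1}(K+D_{c+1}),\qquad B_c=\lambda^{q-c+1}(1+D_c).$$
Then $D_0=K\Gamma$, and $B_c\le B_0\le2(1+K\Gamma)\le\Delta$ for all $c$.

Call a history *$c$-firm* if every member of $C_c$ rebelled in each of its last $L$ rounds. Every history is $0$-firm. We will prove that
$$1+f(h)\le B_c\quad\text{for all }0\le c\le q\text{ and all }c\text{-firm }h. \tag{1}$$

We use backward induction on the length of $h$. At length $m$ we have $f=0$. Now fix a shorter $c$-firm history $h$, and assume (1) for all longer histories and all values of $c$. In particular, $1+f\le\Delta$ at all longer histories.

Rounds and losses are counted from $h$. A *lapse* is a round in which some member of $C_c$ capitulates. Until the first lapse the history stays $c$-firm, so by Lemma 1(b) each round is a lapse with conditional probability at most $c\eta$.

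*Step 1: the loss of $x_{c+1}$ in equilibrium.* Let $g=\ell_{x_{c+1}}(C_c)>0$. In a censored round before the first lapse, $x_{c+1}$ loses at least $g$. In any censored round it loses at least $\ell_{x_{c+1}}(\emptyset)\ge-(\kappa-1)g$. So its total loss is at least $g(\tau-\kappa Y)$, where $Y$ is the number of censored rounds from the first lapse on, that round included.

At most $\tau+1$ rounds are played, so a lapse occurs with probability at most $c\eta(1+f(h))$. Given a lapse, the expectation of $Y$ is at most $\Delta$ by the induction hypothesis. Thus $\kappa\,\mathbb E[Y]\le\delta(1+f(h))$, and the expected loss of $x_{c+1}$ is at least
$$g\big((1-\delta)(1+f(h))-1\big). \tag{2}$$

*Step 2: the case $c=q$.* Here $x_{c+1}$ is a leader. If it yields, then no censored round has a rebel, so by (A2) its loss is at most $0$. Lemma 1(a) and (2) give $1+f(h)\le(1-\delta)^{-1}\le B_q$.

From now on $c<q$ and $i=x_{c+1}$. A prime on $f$, $\mathbb E$ or $\Pr$ indicates that $i$ insists.

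*Step 3: once its reputation is built, insisting adds little delay.* We claim that if $h_1$ is longer than $h$ and $i$ rebelled in the last $L$ rounds of $h_1$, then
$$(1-\delta)f'(h_1)\le f(h_1). \tag{3}$$
This is a second backward induction, trivial at length $m$. Let $I$ be the indicator that the round after $h_1$ is censored, and let $h_2$ be the history that results in that case. Given the audit and signal, $i$ rebels in equilibrium with probability at least $1-\eta$, independently of the others. Using $1+f(h_2)\le\Delta$ and $\eta\Delta\le\delta$,
$$f(h_1)\ge(1-\eta)\,\mathbb E'\big[I(1+f(h_2))\big]\ge\mathbb E'\big[I(1-\delta+f(h_2))\big].$$
When $i$ insists, it has also rebelled in the last $L$ rounds of $h_2$, so (3) applies there. The right-hand side is therefore at least $(1-\delta)\mathbb E'[I(1+f'(h_2))]=(1-\delta)f'(h_1)$.

*Step 4: building the reputation.* Let $i$ insist from $h$ on. Let $A\ge1$ be the first round in which its pool is audited, and put $M=A+L-1$. To define $A$ we continue drawing audits after the game ends, so $\mathbb E[M]=K$. The event $M\ge t$ is determined by the audits before round $t$. Hence a lapse occurs within the first $M$ rounds with probability at most $c\eta K$.

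If $\tau\ge M$, let $h_1$ be the history after these $M$ rounds. Member $i$ rebelled in its last $L$ rounds, so (3) applies. If there was no lapse, then $h_1$ is $(c+1)$-firm and $f(h_1)\le B_{c+1}-1$. In any case $f(h_1)\le\Delta$. Since $c\eta\Delta\le\delta$, we obtain
$$f'(h)\le K+\frac{B_{c+1}-1+c\eta K\Delta}{1-\delta}\le\frac{K-1+B_{c+1}}{1-\delta}.$$

The expected loss from insisting is at most $u'_if'(h)=g\rho_{c+1}f'(h)$. By Lemma 1(a) it is at least (2). Therefore
$$1+f(h)\le\lambda\big(1+\rho_{c+1}(K-1+B_{c+1})\big)\le\lambda^{q-c+1}\big(1+\rho_{c+1}(K+D_{c+1})\big)=B_c .$$

This proves (1), and the case $c=0$ gives $f\le\Delta-1$ at every history. By Markov's inequality, after any history the next $\lceil2\Delta\rceil$ rounds are all censored with probability at most $1/2$. Iterating gives the tail bound. □

**Remark 1.** *The proof uses the rationality of $x_1,\dots,x_{q+1}$ only. The theorem remains true if each of the other players follows an arbitrary fixed strategy.*

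## 4 When Censorship Persists

We now show that neither the cascade nor the inertia can be dropped. Our constructions use the following mode of play.

**Definition 2.** *In an* uprising, *all eligible members rebel, the leader of the audited pool chooses* notcensor, *and the other leaders censor if they are free to. Once an uprising has begun, it is prescribed in all later rounds.*

Under (A3), nobody gains by deviating from an uprising. Conforming gives a loss of $0$. No single member can prevent the revolution, because the audited pool contains another rebel. A leader $P_j$ can prevent it only in rounds in which pool $j$ is audited, and in each of these it loses at least $\ell_{P_j}(N_j)\ge0$.

**Theorem 2.** *Assume (A3). If there is no cascade, or if $\varepsilon=0$, then for every $m$ and $\gamma$ there is a pure sequential equilibrium with $\tau=m$.*

*Proof.* If $\varepsilon=0$, let $C=N$. Otherwise, build $C$ from the empty set by repeatedly adding a member who is discontent at the current set, until none is left. Since there is no cascade, $C$ is not decisive. In this case every leader and every member outside $C$ has $\ell_x(C)\le0$.

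Call a history *calm* if no leader has chosen notcensor and no member outside $C$ has rebelled. At calm histories the leaders censor and the online members capitulate. At all other histories an uprising is played. This profile has $\tau=m$, and we only need to check calm histories.

A member of $C$ can neither end the calm nor influence the actions of the others. By capitulating whenever it is online, it minimizes its loss in every round and never goes offline again. So it cannot gain by deviating.

Now let $x$ be a leader or a member outside $C$. While $x$ conforms, we have $R_t\subseteq C$, and $R_t=\emptyset$ if $\varepsilon=0$. So $x$ loses at most $0$ in each round. Consider its first deviation. In that round a member loses $u'_x\ge0$. A leader loses $0$ if there is a rebel, and loses the same as by conforming if there is none. In the uprising that follows, $x$ loses at least $0$. So the deviation does not pay.

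These comparisons hold for every realization of the other players' private records. The profile is therefore a sequential equilibrium with any consistent beliefs. □

## 5 Binding Rebellion

In this section and the next, $\varepsilon=1$ and $\gamma=0$. A rebel then remains a rebel, there is no private information, and the equilibria are the subgame perfect ones. In this case we can compute the worst delay exactly.

For later use we allow a little more generality. Round $t$ has a length $w_t\ge0$ that multiplies its utilities, and the delay is the total length of the censored rounds. The sequence of audits may have any fixed distribution, independent of the signals and of the play. The game of Section 2 has $w_t=1$ and independent uniform audits.

**Definition 3.** *In the* recruiting problem, *a single organizer starts with the set $R=\emptyset$ and the price $1$. In round $t$ it sees the audit. It may then add to $R$ one member $i$ of the audited pool who is discontent at $R$, which multiplies the price by $\rho_i(R)$. It then pays $w_t$ times the current price. The process stops after round $m$, or after the round in which $R$ becomes decisive. We write $V^*$ for the minimum expected total payment.*

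Let $V(a,R)$ be the minimum expected future payment after the audit sequence $a$, with current set $R$ and price $1$. Thus $V^*$ is the value at the empty sequence and the empty set. We have $V(a,R)=0$ if $R$ is decisive or $|a|=m$. Otherwise $V(a,R)$ is the expectation of $W(aj,R)$ over the next audit $j$, where, with $t=|a|+1$,
$$W(aj,R)=\min\Big\{w_t+V(aj,R),\ \min_i\ \rho_i(R)\big(w_t+V(aj,R\cup\{i\})\big)\Big\} \tag{4}$$
and $i$ ranges over the members of $N_j\setminus R$ who are discontent at $R$.

The following theorem states that the *best* the organizer can do is exactly the *worst* that can happen in equilibrium.

**Theorem 3.** *Let $\varepsilon=1$ and $\gamma=0$. Every subgame perfect equilibrium has expected delay at most $V^*$. Under (A3), every $d\in[0,V^*]$ is the expected delay of a subgame perfect equilibrium, for a suitable public signal.*

*Proof.* First we show by backward induction that $V(a,R')\le V(a,R)$ whenever $R\subseteq R'$. We may assume that $R'$, and hence $R$, is not decisive. We bound each term of (4) for $R$ from below by a term for $R'$.

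- The first term for $R$ is at least the first term for $R'$.
- A member $i\notin R'$ who is discontent at $R$ is discontent at $R'$, and $\rho_i(R')\le\rho_i(R)$. So its term for $R$ is at least its term for $R'$.
- The term of a member $i\in R'$ is at least $w_t+V(aj,R')$, because $\rho_i(R)\ge1$ and $R\cup\{i\}\subseteq R'$.

*Upper bound.* We show by backward induction that after a history with audits $a$ and rebel set $R$, the expected remaining delay is at most $V(a,R)$.

Suppose that $R$ is decisive. Then some leader $P$ loses at least $\ell_P(R)>0$ per unit of delay. Since $R\neq\emptyset$, it can secure a loss of $0$ by choosing notcensor. So the expected delay is $0$.

Otherwise, fix the next audit $j$ and the signal, and let $d$ be the conditional expected delay. The rebel set can only grow, so induction and monotonicity give $d\le w_t+V(aj,R)$. Let $i\in N_j\setminus R$ be discontent at $R$. Its equilibrium loss is at least $\ell_i(R)\,d$. If it rebels now, it has no further choices, and it loses at most $u'_i(w_t+V(aj,R\cup\{i\}))$. Hence $d$ is at most every term of (4). Averaging over the audit and the signal completes the induction.

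*Construction.* We use uprisings and a second mode, *stalling*, which is prescribed only when $R$ is not decisive. In a stalling round the leaders censor and no new member rebels. The mode of the next round is determined as follows.

- If nobody deviated, stalling continues with probability $(W(aj,R)-w_t)/V(aj,R)$, read as $0$ if the denominator is $0$, and otherwise an uprising begins. This is a probability because $w_t\le W(aj,R)\le w_t+V(aj,R)$. The lottery is decided by the signal of the *next* round.
- If the only deviation is that one member $i$ rebelled, and $R\cup\{i\}$ is not decisive, stalling continues.
- In all other cases an uprising begins.

Only finitely many probabilities occur, so a finite signal suffices. By backward induction, the expected remaining delay in a stalling round is $V(a,R)$ before the audit is seen and $W=W(aj,R)$ after it.

The game is finite, so it suffices to check one-round deviations from stalling. A member $i\in N_j\setminus R$ loses $\ell_i(R)W$ by conforming and $u'_i(w_t+V(aj,R\cup\{i\}))$ by rebelling. The first quantity is at most the second, by (4) if $i$ is discontent at $R$, and because $\ell_i(R)\le0$ otherwise.

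A leader $P$ loses $\ell_P(R)W\le0$ by conforming. By deviating it loses $0$ if $R\neq\emptyset$, and $\ell_P(\emptyset)w_t\ge\ell_P(\emptyset)W$ if $R=\emptyset$. So the profile is subgame perfect from either initial mode. Starting by stalling with probability $d/V^*$, and with an uprising otherwise, gives expected delay $d$. If $V^*=0$, we start with an uprising. □

**Remark 2.** *Let $k=1$, $w_t=1$ and let there be no signal, as in [10]. Under (A3), the largest delay of a pure subgame perfect equilibrium is given by (4) with each term rounded down. The upper bound holds because the delay is now an integer. For the construction, replace the lottery by a counter of the remaining stalling rounds. It starts at $V^*$, drops by one each round, and is reset to $V(aj,R\cup\{i\})$ when $i$ alone deviates. By (4) the counter never exceeds the current value of $V$, so the same incentive checks apply.*

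We now evaluate $V^*$ in the basic symmetric case. In the *uniform game*, every member has $u_i(R)=u>0$ and $u'_i=u'>u$. Each pool has at least $\max\{q,2\}$ members, and $P_j$ is discontent at $R$ exactly when $|R\cap N_j|\ge q$. Assumption (A3) then holds. Put
$$\rho=\frac{u'}{u'-u},\qquad U=k(\rho+\dots+\rho^{q-1})+\rho^q .$$

**Theorem 4.** *In the uniform game with unit lengths and independent uniform audits,*
$$\Big(1-\frac Um\Big)\Big(\rho^q+k\sum_{1\le c<q,\ \rho^c\ge2}\rho^c\Big)\le V^*\le U .$$
*In particular, if $u'\le2u$ then $V^*\to U$ as $m\to\infty$. If $k=1$, then $V^*=\min\{m,U\}$ for every $\rho$.*

*Proof.* For the upper bound, let the organizer recruit one member from the first audited pool at each audit of that pool. For each $c<q$ it pays $\rho^c$ for at most $k$ rounds in expectation, and it pays $\rho^q$ at most once.

For the lower bound, take an optimal policy, and let $p$ be the probability that it reaches a decisive set. Every round costs at least $1$, so $m(1-p)\le U$.

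Define the *level* of a round as the largest number of recruits in a single pool at the end of that round. Let $X_c$ be the total payment in rounds of level $c$. Fix $1\le c<q$ with $\rho^c\ge2$, and suppose that a round has level $c$, attained by $b$ pools. Its payment is at least $\rho^{bc}\ge b\rho^c$. The next round has level $c+1$ with conditional probability at most $b/k$, which is at most this payment divided by $k\rho^c$.

Reaching a decisive set requires a step from level $c$ to level $c+1$. Summing over rounds therefore gives $p\le\mathbb E[X_c]/(k\rho^c)$. Also $\mathbb E[X_q]\ge p\rho^q$. Adding these inequalities proves the lower bound. If $u'\le2u$, then $\rho\ge2$ and no term is missing from the sum.

Finally let $k=1$, and put $U_r=\rho+\dots+\rho^r$, so that $U_0=0$ and $U_r=\rho(1+U_{r-1})$. We claim that with $T$ rounds left and $r$ recruits missing, the value is $\min\{T,U_r\}$. This holds if $T=0$ or $r=0$. Otherwise, by induction, (4) equals $\min\{T,\,1+U_r,\,\rho T,\,U_r\}=\min\{T,U_r\}$. □

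For example, take one pool in which ten rebels are needed and the new pool pays 25% more, so that $\rho=5$. By Theorem 4 and Remark 2, if the horizon is long enough, the worst pure equilibrium censors for exactly $5+\dots+5^{10}=12{,}207{,}030$ rounds. Each member waits because, were it to rebel, the others would wait just long enough to make this unprofitable.

## 6 Extension to Declaration Windows

The exponential delay arises because rebels lose income while they wait for others. This suggests announcing each audit early and giving the members $G$ communication steps in which they can make binding declarations, before any income is at stake.

We model this by preceding each of the $m$ unit-length rounds with $G$ rounds of length $0$ that have the same audited pool. As in Section 5, we assume that rebellion is binding.

**Theorem 5.** *Let $\varepsilon=1$ and $\gamma=0$. If every pool contains a cascade of at most $G$ members, then in every subgame perfect equilibrium the revolution occurs, with probability $1$, no later than the first unit-length round. In the uniform game with $G<q$, for a suitable public signal, some subgame perfect equilibrium has expected delay at least $\min\{m,\rho^{q-G}\}$.*

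*Proof.* By Theorem 3 it suffices to estimate $V^*$. In the first case the organizer recruits a cascade during the first window and pays nothing, so $V^*=0$.

In the second case there are three possibilities for any run of the organizer.

- It never reaches a decisive set. Then it pays at least $m$.
- It reaches one in a unit-length round. Then it pays at least $\rho^q$ in that round.
- It reaches one during a window. Then it had at least $q-G\ge1$ recruits before that window, so it paid at least $\rho^{q-G}$ in the preceding unit-length round.

Hence $V^*\ge\min\{m,\rho^{q-G}\}$. □
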